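\documentclass[12pt,leqno,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Wone}{d_{\mathcal{W}_1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Sharp estimates for SGD with momentum]{Sharp total variation estimates between SGD with momentum and underdamped Langevin diffusion}
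\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare noised stochastic gradient descent with momentum and the underdamped Langevin diffusion, uniformly in time, for a non-convex objective. For step size $\eta$, batch size $N$ and dimension $d$, Guillin, Wang, Xu and Yang bounded the total variation distance by $Cd^4(\sqrt\eta+1/\sqrt N)$. We prove the bound $C\sqrt d\,(\eta+1/n)$ at the $n$-th iterate, for every $N\ge1$. The only smoothness required is a Lipschitz gradient of the objective, and the gradient noise needs only a bounded variance. Once $d$ or $N$ is large, the order $\sqrt d\,\eta$ cannot be improved for any admissible objective. The condition of large friction can be dropped at the cost of a factor $\log d$. Decreasing step sizes are covered.

\medskip
\noindent\textbf{Keywords}: SGD with momentum, Underdamped Langevin Diffusion, Total Variation Distance, $1$-Wasserstein Distance, Integration by Parts, Lower Bounds.

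\noindent\textbf{MSC2020 subject classification}: 60H35, 60J20, 60H07, 65C30.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A basic problem of statistical learning is to minimize an expected loss
\[
f(x)=\E F(x,\xi),\qquad x\in\R^d,
\]
when the law of $\xi$ is accessible only through samples. Noised stochastic gradient descent with momentum (SGDm) updates a momentum $m_k$ and a position $x_k$ by
\begin{equation}\label{sgdm}
\left\{
\begin{aligned}
m_k&=m_{k-1}-\gamma\eta_km_{k-1}-\frac{\eta_k}{N}\sum_{i=1}^N\nabla F(x_{k-1},\xi_k^i)+\beta\sqrt{\eta_k}\,\zeta_k,\\
x_k&=x_{k-1}+\eta_km_{k-1}.
\end{aligned}
\right.
\end{equation}
Here $\gamma>0$ is the friction, $\beta>0$ the noise level, and $\eta_k$ the step size. The $\xi_k^i$ are copies of $\xi$, the $\zeta_k$ are standard normal vectors, and all of them are independent. The continuous model of \eqref{sgdm} is the underdamped Langevin diffusion
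\begin{equation}\label{sde}
\dd M_t=-\gamma M_t\dd t-\nabla f(X_t)\dd t+\beta\dd W_t,\qquad \dd X_t=M_t\dd t,
\end{equation}
where $W$ is a standard Brownian motion in $\R^d$. Both systems start from $y_0=(m_0,x_0)$. We write $t_n=\eta_1+\dots+\eta_n$ and
\[
\mu_n=\mathcal L(m_n,x_n),\qquad \nu_n=\mathcal L(M_{t_n},X_{t_n}).
\]

For large friction and $|y_0|=O(\sqrt d)$, the main theorems of Guillin, Wang, Xu and Yang \cite{GWXY} read
\begin{equation}\label{old}
\Wone(\mu_n,\nu_n)\le C\sqrt d\,\sqrt{\eta_n},\qquad
\TV(\mu_n,\nu_n)\le Cd^4\Big(\sqrt{\eta_n}+\frac1{\sqrt N}\Big).
\end{equation}
The second bound assumes a fourth moment of the gradient noise, moment bounds on $\nabla^2F$ and $\nabla^3F$, and $\eta_1\le cd^{-2}$. For a fixed batch size it does not tend to zero with the step size. Its authors expected that $1/\sqrt N$ would be hard to improve without a loss in $\eta_n$, and they conjectured that higher moments would give a better rate in $\eta_n$. The purpose of this paper is to find the true order of the total variation error.

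\subsection{Literature Review}
For the overdamped algorithm, stochastic gradient Langevin dynamics, comparisons with the diffusion were given in \cite{RRT} on finite horizons and in \cite{CSX} uniformly in time. Pag\`es and Panloup \cite{PP} treat the Euler scheme with decreasing steps. Li and Wang \cite{LW} obtain a relative entropy error of order $\eta^2$ for smooth losses with bounded gradient noise; see \cite{KL} for entropy estimates under a fourth moment. In all these works the Brownian noise is non-degenerate.

With momentum, non-convex Wasserstein bounds were proved in \cite{GGZ,CR}, and for exact gradients in \cite{SW}. They build on the couplings of \cite{EGZ,Sch}. Besides \cite{GWXY}, the works closest to ours are two recent papers on the stochastic gradient UBU splitting scheme with a constant step. Paulin and Whalley \cite{PW} prove a first-order Wasserstein bias for strongly convex $f$ and differentiable stochastic gradients. Their $\mathcal W_1$ bound needs only a second moment, and a Gaussian example shows that $\sqrt d\,\eta$ is sharp there. Ye and Zhang \cite{YZ} prove dimension-free Hessian bounds for the semigroup of \eqref{sde} when $\nabla^3f$ is bounded, $f$ is strongly convex outside a ball and the friction is large. They deduce a uniform-in-time error bound for Lipschitz test functions and identify the first-order bias. The error bounds in these two papers do not control total variation.

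For exact gradients, total variation bounds are available for the exponential integrator \cite{ZCL,Leh}. That scheme keeps the relation $\dd X=M\dd t$, so Girsanov's theorem applies to it directly; the scheme \eqref{sgdm} does not keep this relation. Bally and Talay \cite{BT} proved order one for hypoelliptic Euler schemes and measurable test functions, with smooth coefficients, a fixed horizon and no control of the dimension. We know of no total variation bound for \eqref{sgdm} that improves on \eqref{old}.

\subsection{Contributions and Methods}
In this summary the step size $\eta$ is constant, $|y_0|=O(\sqrt d)$, and the variance of $\nabla F$ is bounded by a constant, as in \cite{GWXY}.

(1) Under the friction condition of \cite{GWXY} we prove
\begin{equation}\label{new}
\TV(\mu_n,\nu_n)\le C\sqrt d\,\Big(\eta+\frac1n\Big)+C\,\frac{\eta\log(2d)}{N},\qquad n\ge1.
\end{equation}
Thus $\sqrt\eta$ becomes $\eta$, $d^4$ becomes $\sqrt d$, and the error vanishes with the step size even for $N=1$. None of the extra hypotheses listed after \eqref{old} is used, and $\nabla F(\cdot,\xi)$ may be discontinuous. In particular the conjectured gain needs no higher moment. Along the way we get $\Wone(\mu_n,\nu_n)\le C\sqrt d\,\eta$, which is the counterpart for \eqref{sgdm} of the results of \cite{PW,YZ}.

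(2) For an arbitrary friction $\gamma>0$, \eqref{new} holds with one more factor $\log(2d)$.

(3) The terms $\sqrt d\,\eta$ and $\sqrt d/n$ are necessary for every admissible $f$, the former as soon as $d$ or $N$ exceeds a constant. The last term of \eqref{new} is necessary in the worst case, up to its logarithm.

(4) We use the Lindeberg principle as in \cite{GWXY}, but over time blocks of unit length as in \cite{CR}. On a block we pass through the chain with exact gradients. This avoids the Malliavin matrix of SGDm itself, which is where \cite{GWXY} needs derivatives of $\nabla F$. There are then two main steps.

For the discretization error we use the variable $m+\gamma x$. After a Girsanov transformation, the positions of the chain and of the diffusion are two linear functionals of one path. We interpolate between them and integrate by parts. The trace terms of order $d$ cancel and leave a martingale of order $\sqrt d$.

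For the gradient noise we bound two derivatives of the exact-gradient kernels using only $\|\nabla^2f\|\le L$. The first derivative comes from a discrete form of the Bismut formula of \cite{Zha,GW}. The second is moved onto the earlier Gaussian increments, a device that appears one order higher in \cite{YZ}. This leaves a factor $\log(1/\eta)$. We remove it by integrating by parts against the law of the chain, in the spirit of \cite{BT}. The noise depends on $x$ only and we integrate in $m$, so the noise is never differentiated.

\subsection{Structure of The Paper}
Section \ref{sec:main} contains the assumptions and results. The auxiliary lemmas are stated in Section \ref{sec:aux}, and the results are deduced from them in Section \ref{sec:proofs}. Appendix \ref{app:A} develops the calculus for the exact-gradient chain. Appendix \ref{app:B} proves the auxiliary lemmas.

\section{Preliminary and Main Results}\label{sec:main}

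\subsection{Notations and Assumptions}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Points of $\R^{2d}$ are $y=(m,x)$, and
\[
w(y)=\sqrt d+|y|,\qquad w_0=w(y_0).
\]
The quantity $w_0$ is comparable to the factor $\sqrt{\mathcal V(y_0)+d}$ of \cite{GWXY}; see \eqref{Vcomp}. For a weight $\rho\in\{1,w\}$ and a scalar, vector or matrix valued function $h$, let $\|h\|_\rho$ be the essential supremum of the norm of $h/\rho$. For $\rho=1$ we also write $\|h\|_\infty$. The two distances are
\[
\TV(\mu,\nu)=\sup_{\|h\|_\infty\le1}|\mu(h)-\nu(h)|,\qquad
\Wone(\mu,\nu)=\sup_{\|\nabla h\|_\infty\le1}|\mu(h)-\nu(h)|,
\]
the second supremum being over Lipschitz functions. In both it suffices to take $h$ in $\mathcal C_b^\infty$, the smooth functions that are bounded together with all their derivatives.

The semigroup of $Y_t=(M_t,X_t)$ is denoted by $P_t$. Its invariant law is
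\[
\pi(\dd m,\dd x)\propto\exp\big\{-(f(x)+|m|^2/2)/\vartheta\big\}\dd m\dd x,\qquad \vartheta=\beta^2/(2\gamma).
\]

\begin{assumption}\label{A1}
The function $f$ is non-negative and differentiable. There are $A,B\ge0$ and $L,a,b>0$ such that $f(0)\le A$, $|\nabla f(0)|\le B$ and, for all $x,x'$,
\[
|\nabla f(x)-\nabla f(x')|\le L|x-x'|,\qquad
\ip{\nabla f(x)-\nabla f(x'),x-x'}\ge a|x-x'|^2-b.
\]
\end{assumption}

\begin{assumption}\label{A2}
The map $(x,\xi)\mapsto\nabla F(x,\xi)$ is measurable. There is $A_0\ge0$ such that, for all $x$,
\[
\E\nabla F(x,\xi)=\nabla f(x),\qquad \E|\nabla F(x,\xi)-\nabla f(x)|^2\le A_0^2.
\]
We put $\sigma^2=A_0^2/N$.
\end{assumption}

\begin{assumption}\label{A3}
The steps $\eta_k$ are positive and non-increasing, $t_n\to\infty$, and:
\begin{itemize}
\item[(i)] there is $K\ge1$ such that $\eta_j\le K\eta_k$ whenever $j\le k$ and $t_k-t_j\le2$;
\item[(ii)] $\eta_1\le c_0$ and $\sigma^2\eta_1\log^2\eta_1\le1$, where $c_0\le\min\{\rme^{-2},1/(2\gamma)\}$ is a positive constant fixed in the proof of Lemma \ref{L:mom}. It depends only on $A,B,L,a,b,\gamma$.
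\end{itemize}
\end{assumption}

Assumptions \ref{A1} and \ref{A2} are the first two assumptions of \cite{GWXY}, with the lowest moment allowed there. The step condition $\eta_{k-1}-\eta_k\le\omega\eta_k^2$ of \cite{GWXY} gives
\begin{equation}\label{omega}
\eta_j\le\eta_k\,\rme^{\omega(t_k-t_j)},\qquad j\le k,
\end{equation}
and hence (i). For fixed $A_0$, (ii) holds as soon as $\eta_1$ is below a constant. Since $s\log^2s$ increases on $(0,\rme^{-2}]$, (ii) implies $\sigma^2\eta_k\le\sigma^2\eta_k\log^2\eta_k\le1$ for all $k$.

The positive constants $c,C,\theta,\kappa$ depend only on $A,B,L,a,b,\gamma,\beta,K$, and $c,C$ may change between occurrences. They do not depend on $d$, $N$, $A_0$, $n$ or $y_0$.

\subsection{Main Results}
Let $\gamma_*=\sqrt2(2L+a)/\sqrt a$ be the friction threshold of \cite{GWXY}. With the rates $\theta$ and $\kappa$ of Lemmas \ref{L:contr} and \ref{L:mix}, define
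\[
\Theta(s)=\begin{cases}\rme^{-\theta s},&\gamma>\gamma_*,\\ \min\{1,w_0\rme^{-\kappa s}\},&\gamma\le\gamma_*,\end{cases}
\qquad
\bar\eta_n=\eta_n+\sum_{k=1}^n\eta_k^2\,\Theta(t_n-t_k).
\]
For the usual step sizes $\bar\eta_n$ is of order $\eta_n$; see Corollary \ref{cor} and Remark \ref{rem}.

\begin{theorem}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} hold and $\gamma>\gamma_*$. Then, for all $n\ge1$,
\[
\Wone(\mu_n,\nu_n)\le C\Big(w_0+\frac{A_0^2}{N}\Big)\bar\eta_n.
\]
\end{theorem}

Our main result needs no further assumption and no condition on the friction.

\begin{theorem}\label{T2}
Let Assumptions \ref{A1}--\ref{A3} hold and $\gamma>0$. Then, for all $n\ge1$,
\[
\TV(\mu_n,\nu_n)\le C\,w_0\Big(\bar\eta_n+\frac1n\Big)+C\,\frac{A_0^2}{N}\big(\bar\eta_n+\eta_n\log(2d)\big).
\]
\end{theorem}

The next theorem gives a lower bound for each of the three sources of error.

\begin{theorem}\label{T3}
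Let Assumptions \ref{A1}--\ref{A3} hold and $\gamma>0$.
\begin{itemize}
\item[(i)] For all $\ell<n$ with $1\le t_n-t_\ell\le2$,
\[
\max_{\ell\le k\le n}\TV(\mu_k,\pi)\ge c\min\{1,\sqrt d\,\eta_n\}-C\sigma^2\eta_n\log(2d).
\]
\item[(ii)] For constant steps $\eta_k=\eta$ and each fixed $n\ge1$,
\[
\liminf_{\eta\to0}\TV(\mu_n,\nu_n)\ge c\min\{1,\sqrt d/n\}.
\]
\item[(iii)] Let $F(x,\xi)=a|x|^2/2+A_0\xi x^{(1)}$, where $\xi$ is a standard normal variable and $x^{(1)}$ is the first coordinate. For $y_0=0$, $\eta_k=\eta$ and all $n\ge1$,
\[
\TV(\mu_n,\nu_n)\ge c\,\sigma^2\eta-C(\eta+1/n).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $\eta_k=\eta/k^\alpha$ with $\alpha\in[0,1)$ and with $\eta_1=\eta$ as in Assumption \ref{A3}(ii). Put $\lambda_0=1$ if $\gamma>\gamma_*$, and $\lambda_0=[\log(2w_0)]^{1/(1-\alpha)}$ otherwise. Then $\bar\eta_n\le C\lambda_0\eta_n$, and
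\[
\TV(\mu_n,\nu_n)\le C\lambda_0\big(w_0+\sigma^2\log(2d)\big)\frac{\eta}{n^\alpha}+\frac{Cw_0}{n},\qquad n\ge1.
\]
If moreover $\sigma^2\log(2d)\le c\sqrt d$, and $\sqrt d\,\eta\le1$ in the case $\alpha=0$, then
\[
\limsup_{n\to\infty}\frac{\TV(\mu_n,\nu_n)}{\eta_n}\ge c\sqrt d.
\]
The constants depend on $\alpha$ and $\eta$ when $\alpha>0$. They do not depend on $\eta$ when $\alpha=0$.
\end{corollary}

\begin{remark}\label{rem}
(i) In \cite{GWXY} one has $\gamma>\gamma_*$ and \eqref{omega} with $\omega<2\theta$. For $r\in(0,1]$ with $r\omega<\theta$, the inequality $\eta_k\le\eta_k^r\le\eta_n^r\rme^{r\omega(t_n-t_k)}$ gives $\bar\eta_n\le C\eta_n^r$, where $C$ also depends on $\theta-r\omega$. Some $r>1/2$ is always allowed, and $r=1$ is allowed when $\omega<\theta$. Also $1/n\le K\eta_n$ when $t_n\ge1$. So for $t_n\ge1$ both bounds in \eqref{old} are improved for every step sequence of \cite{GWXY}.

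(ii) The position $x_1$ is deterministic while $X_{t_1}$ has a density, so $\TV(\mu_1,\nu_1)=2$. The total variation bound in \eqref{old} must therefore be read with $t_n$ bounded away from zero. The term $w_0/n$ describes this initial layer.

(iii) Fix $A_0$ and let $|y_0|=O(\sqrt d)$. By Corollary \ref{cor} and Lemma \ref{L:mix}, SGDm with $N=1$ and any friction achieves $\TV(\mu_n,\pi)\le\epsilon$ with $\sqrt d/\epsilon$ evaluations of $\nabla F$, up to constants and logarithms. The count given by \eqref{old} is $d^{16}/\epsilon^4$.

(iv) We do not know whether the factors $\log(2d)$ and $\lambda_0$ are needed. No optimality is claimed for the dependence on $L,a,b,\gamma,\beta$.
\end{remark}

\section{Auxiliary Lemmas}\label{sec:aux}

Assumptions \ref{A1}--\ref{A3} hold from now on. The \emph{exact-gradient chain} is \eqref{sgdm} with $\nabla f$ in place of $\nabla F$. Let $Q_{\ell,n}$ and $R_{\ell,n}$ be the transition kernels, from index $\ell$ to index $n$, of SGDm and of the exact-gradient chain. We call $(\ell,n]$ a \emph{block} if its length $T=t_n-t_\ell$ lies in $(0,2]$. Lemma \ref{L:contr} is quoted; the other lemmas are proved in Appendix \ref{app:B}.

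\subsection{Moments Estimates}

\begin{lemma}\label{L:mom}
For all $n\ge0$, $\mu_n(w^2)\le Cw_0^2$.
\end{lemma}

\begin{lemma}\label{L:gibbs}
We have $\pi(w^4)\le Cd^2$. There is $r_0\in[0,C\sqrt d\,]$ with $\pi\big((|x|-r_0)^2\big)\le C$.
\end{lemma}

\subsection{Auxiliary Lemmas for $1$-Wasserstein Distance}

\begin{lemma}\label{L:strong}
Let $(\ell,n]$ be a block of length $T$. Start the exact-gradient chain $\bar y$ from $y$ at index $\ell$, start $Y$ from $y$ at time $0$, and drive them by the same Brownian increments. Then
\[
\|\bar y_n-Y_T\|_{L^4}\le Cw(y)\eta_n.
\]
\end{lemma}

\begin{lemma}\label{L:lip}
Let $(\ell,n]$ be a block of length $T$, let $g$ be bounded and Lipschitz, and let $\rho\in\{1,w\}$. Then
\[
|Q_{\ell,n}g(y)-P_Tg(y)|\le C\|\nabla g\|_\rho\,\rho(y)\big(w(y)+\sigma^2\big)\eta_n.
\]
\end{lemma}

The following is the dual form of Schuh's contraction theorem \cite[Theorem 5]{Sch}, as applied under Assumption \ref{A1} in \cite[Lemma 3.6]{GWXY}.

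\begin{lemma}\label{L:contr}
If $\gamma>\gamma_*$, there is $\theta>0$ such that $\|\nabla P_tg\|_\infty\le C\rme^{-\theta t}\|\nabla g\|_\infty$ for all Lipschitz $g$ and all $t\ge0$.
\end{lemma}

\subsection{Auxiliary Lemmas for Total Variation Distance}
The first two lemmas concern the diffusion alone and are essentially known.

\begin{lemma}\label{L:reg}
If $h$ is bounded and continuous, then $P_1h$ is Lipschitz, and $\|\nabla P_1h\|_\rho\le C\|h\|_\rho$ for $\rho\in\{1,w\}$.
\end{lemma}

\begin{lemma}\label{L:mix}
For every $\gamma>0$ there is $\kappa>0$ such that $\TV(\delta_yP_t,\pi)\le Cw(y)\rme^{-\kappa t}$ for all $y$ and all $t\ge0$.
\end{lemma}

The next two lemmas are the core of the paper. They bound the discretization error and the effect of the gradient noise.

\begin{lemma}\label{L:disc}
For every block $(\ell,n]$ of length $T$ and every $y$,
\[
\TV(\delta_yR_{\ell,n},\delta_yP_T)\le Cw(y)\,\eta_n/T.
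\]
\end{lemma}

\begin{lemma}\label{L:noise}
For every block $(\ell,n]$ and every $y$,
\[
\TV(\delta_yQ_{\ell,n},\delta_yR_{\ell,n})\le C\sigma^2\eta_n\log(2d).
\]
\end{lemma}

\section{Proofs of the Main Results}\label{sec:proofs}

Both upper bounds start from the same decomposition. Fix $n\ge1$ and put $n_0=n$. While $n_i>0$, let $n_{i+1}$ be the largest $k\ge0$ with $t_{n_i}-t_k\ge1$, or $0$ if there is none. The procedure ends at some $n_J=0$. Each $(n_{i+1},n_i]$ is a block, and its length is at least $1$ if $i<J-1$. With $s_i=t_n-t_{n_i}$, telescoping gives, for $h\in\mathcal C_b^\infty$,
\begin{equation}\label{lind}
\mu_n(h)-\nu_n(h)=\sum_{i=0}^{J-1}I_i,\qquad
I_i=\mu_{n_{i+1}}\big((Q_{n_{i+1},n_i}-P_{s_{i+1}-s_i})P_{s_i}h\big).
\end{equation}
Let $1\le i\le J-1$. For $n_i<k\le n_{i-1}$ we have $\eta_{n_i}\le K\eta_k$ and $\Theta(s_i)\le\Theta(t_n-t_k)$, and these $\eta_k$ sum to at least $1$. Hence
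\begin{equation}\label{sum}
\sum_{i=0}^{J-1}\eta_{n_i}\Theta(s_i)\le K\bar\eta_n.
\end{equation}

\subsection{Proof of Theorem \ref{T1}}
Let $\|\nabla h\|_\infty\le1$. Lemma \ref{L:contr} gives $\|\nabla P_{s_i}h\|_\infty\le C\Theta(s_i)$. By Lemma \ref{L:lip} with $\rho=1$ and Lemma \ref{L:mom},
\begin{equation}\label{Ii}
|I_i|\le C(w_0+\sigma^2)\,\eta_{n_i}\Theta(s_i).
\end{equation}
The theorem follows from \eqref{lind} and \eqref{sum}. \qed

\subsection{Proof of Theorem \ref{T2}}
Let $\|h\|_\infty\le1$. The block $(n_1,n]$ has length $T\ge\min\{1,t_n\}$, and $t_n\ge n\eta_n$. Thus $\eta_n/T\le\eta_n+1/n$. Lemmas \ref{L:disc}, \ref{L:noise} and \ref{L:mom} give
\[
|I_0|\le Cw_0(\eta_n+1/n)+C\sigma^2\eta_n\log(2d).
\]
By \eqref{sum} it remains to prove \eqref{Ii} for $i\ge1$. For such $i$ we have $s_i\ge1$.

If $\gamma>\gamma_*$, write $P_{s_i}h=P_{s_i-1}P_1h$. Lemmas \ref{L:contr} and \ref{L:reg} give $\|\nabla P_{s_i}h\|_\infty\le C\Theta(s_i)$, and \eqref{Ii} follows as before.

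If $\gamma\le\gamma_*$, write $P_{s_i}h-\pi(h)=P_1(P_{s_i-1}h-\pi(h))$. Lemmas \ref{L:reg} and \ref{L:mix} give
\[
\|\nabla P_{s_i}h\|_\infty\le C,\qquad\|\nabla P_{s_i}h\|_w\le C\rme^{-\kappa s_i}.
\]
Apply Lemma \ref{L:lip} with each of the two weights, and integrate using Lemma \ref{L:mom}. The weight $1$ gives $|I_i|\le C(w_0+\sigma^2)\eta_{n_i}$. The weight $w$ gives the same bound multiplied by $w_0\rme^{-\kappa s_i}$. The smaller of the two is \eqref{Ii}. \qed

\subsection{Proof of Theorem \ref{T3}}
(i) Put $\eta=\eta_n$, $\pi_k=\pi R_{\ell,k}$, $e_k=\pi_k-\pi$ and $\Delta=\max_{\ell\le k\le n}\TV(\pi_k,\pi)$. We first show that
\begin{equation}\label{Delta}
\Delta\ge c\min\{1,\sqrt d\,\eta\}.
\end{equation}
Consider
\[
g_1=|x|^2/\sqrt d,\qquad g_2=\ip{x,m}/\sqrt d,\qquad g_3=|m|^2/\sqrt d.
\]
The position update gives $\pi_k(g_1)-\pi_{k-1}(g_1)=2\eta_k\pi_{k-1}(g_2)+\eta_k^2\pi_{k-1}(g_3)$. Since $\pi(g_2)=0$ and $\pi(g_3)=\vartheta\sqrt d$, summing over $\ell<k\le n$ yields
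\[
\vartheta\sqrt d\sum_k\eta_k^2=e_n(g_1)-2\sum_k\eta_ke_{k-1}(g_2)-\sum_k\eta_k^2e_{k-1}(g_3).
\]
The left side is at least $\vartheta\sqrt d\,\eta$. So there are $k\in(\ell,n]$ and $g\in\{g_1,g_2,g_3\}$ with
\begin{equation}\label{ek}
|e_k(g)|\ge\vartheta\sqrt d\,\eta/7.
\end{equation}

As $g$ is unbounded, we truncate it. There is a number $\bar g$ with $\pi(|g-\bar g|)\le C$. For $g_1$ take $\bar g=r_0^2/\sqrt d$, and use Lemma \ref{L:gibbs} and the Cauchy--Schwarz inequality. The variances of $g_2$ and $g_3$ are $\vartheta\pi(|x|^2)/d$ and $2\vartheta^2$, so their means will do. For $H>0$ write $g-\bar g=g'+g''$, where $g'$ is $g-\bar g$ clipped to $[-H,H]$. Then $|e_k(g')|\le H\Delta$.

Couple $\bar y\sim\pi_k$ and $Y\sim\pi$ as in Lemma \ref{L:strong}, from a common initial point of law $\pi$. By Lemma \ref{L:gibbs}, $\|\bar y-Y\|_{L^4}\le C\sqrt d\,\eta$ and $\|Y\|_{L^4}\le C\sqrt d$. Therefore
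\[
\|g(\bar y)-g(Y)\|_{L^2}\le Cd^{-1/2}\big\||\bar y|+|Y|\big\|_{L^4}\|\bar y-Y\|_{L^4}\le C\sqrt d\,\eta.
\]
We have $|g''(\bar y)-g''(Y)|\le|g(\bar y)-g(Y)|$. The left side vanishes unless $\bar y$ or $Y$ lies in $\{|g-\bar g|>H\}$, an event of probability at most $C/H+\Delta$. By \eqref{ek} and the Cauchy--Schwarz inequality, there is a constant $C_1$ such that
\[
\sqrt d\,\eta\le C_1\big[H\Delta+\sqrt d\,\eta\,(H^{-1}+\Delta)^{1/2}\big].
\]
Take $H=8C_1^2$. Then either $\Delta>1/H$, or $\Delta\ge\sqrt d\,\eta/(2C_1H)$. This proves \eqref{Delta}.

A Markov kernel does not increase $\TV$. So by Lemma \ref{L:noise},
\begin{align*}
\TV(\pi_k,\pi)&\le\TV(\pi R_{\ell,k},\pi Q_{\ell,k})+\TV(\pi Q_{\ell,k},\mu_\ell Q_{\ell,k})+\TV(\mu_k,\pi)\\
&\le C\sigma^2\eta\log(2d)+\TV(\pi,\mu_\ell)+\TV(\mu_k,\pi).
\end{align*}
Together with \eqref{Delta}, this is (i).

For the other two parts we use the following case of \cite[Theorem 1.1]{DMR}, which is trivial for $v=0$:
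\begin{equation}\label{gauss}
\TV\big(\mathcal N(0,I_d),\mathcal N(0,vI_d)\big)\ge c\min\{1,\sqrt d\,|1-v|\},\qquad v\ge0.
\end{equation}

(ii) Let $\eta\to0$ with everything else fixed. In $L^2$ we have $m_k-m_0=\beta\sqrt\eta\sum_{i\le k}\zeta_i+O(\eta)$ for $k\le n$, and $M_t-m_0=\beta W_t+O(\eta)$ for $t\le t_n$. Hence $\eta^{-3/2}(x_n-x_0-t_nm_0)$ and $\eta^{-3/2}(X_{t_n}-x_0-t_nm_0)$ converge in law to centered Gaussian vectors. Their covariances are $\beta^2\sum_{i<n}i^2\,I_d$ and $\beta^2n^3I_d/3$. The ratio is
\[
v=\Big(1-\frac1n\Big)\Big(1-\frac1{2n}\Big)\le1-\frac1n.
\]
Since $\TV$ is lower semicontinuous under weak convergence, \eqref{gauss} gives (ii).

(iii) The first coordinates of $m_k$ and $x_k$ form the one-dimensional exact-gradient chain with $\beta^2$ replaced by $\beta^2+\sigma^2\eta$. This chain is linear and starts at $0$. So the first coordinate of $m_n$ is a centered Gaussian variable, and its variance is $1+\sigma^2\eta/\beta^2$ times the variance for $\sigma=0$. By \eqref{gauss} these two laws are at distance at least $c\sigma^2\eta$. By Theorem \ref{T2} with $d=1$, $w_0=1$ and $A_0=0$, the law for $\sigma=0$ is within $C(\eta+1/n)$ of the law of the first coordinate of $M_{t_n}$. \qed

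\subsection{Proof of Corollary \ref{cor}}
Let $j\le k$ and $t_k-t_j\le2$. If $j\ge k/2$, then $\eta_j\le2\eta_k$. Otherwise $k\eta_k\le4$, so $\eta_j/\eta_k\le k^\alpha\le(4/\eta)^{\alpha/(1-\alpha)}$. Thus Assumption \ref{A3}(i) holds.

Split the sum in $\bar\eta_n$ at $n/2$. Since $\Theta(s)\le C\Theta(s+1)$, the terms with $k>n/2$ contribute at most $C\eta_n\int_0^\infty\Theta(s)\dd s\le C\lambda_0\eta_n$. Put $u=n\eta_n$. Then $t_n\le u/(1-\alpha)$, and $t_n-t_k\ge u/2$ for $k\le n/2$. The remaining terms therefore contribute at most
\[
\eta\,t_n\Theta(u/2)\le\frac{\eta^{-\alpha/(1-\alpha)}}{1-\alpha}\,\eta_n\,u^{1/(1-\alpha)}\Theta(u/2)\le C\lambda_0\eta_n.
\]
The upper bound now follows from Theorem \ref{T2}. The lower bound follows from Theorem \ref{T3}(i), because $\TV(\nu_k,\pi)=o(\eta_k)$ as $k\to\infty$ by Lemma \ref{L:mix}. \qed

\appendix

\section{Supporting Lemmas}\label{app:A}

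We work on one block and relabel it $(0,n]$, with an arbitrary starting point. Put
\[
T=t_n\le2,\qquad\eta=\eta_n,\qquad\tau_j=T-t_{j-1},\qquad\Delta W_j=W_{t_j}-W_{t_{j-1}}.
\]
All steps of the block lie in $[\eta,K\eta]$. We realize $\sqrt{\eta_j}\zeta_j$ as $\Delta W_j$.

\medskip\noindent\emph{Coordinates.}
We use $z=(p,x)$ with $p=m+\gamma x$, a variable familiar from \cite{EGZ}. This change of variables preserves $\TV$. It alters lengths, gradients and $w$ by factors depending only on $\gamma$, so we may use $w(z)=\sqrt d+|z|$. The diffusion becomes
\begin{equation}\label{sdep}
\dd p=-\nabla f(x)\dd t+\beta\dd W,\qquad\dd x=(p-\gamma x)\dd t,
\end{equation}
and we denote its solution by $Z_t$. The exact-gradient chain becomes
\begin{gather*}
z_k=(p_k,x_k)=\Psi_k(z_{k-1})+(\beta\Delta W_k,0),\\
\Psi_k(p,x)=\big(p-\eta_k\nabla f(x),\ (1-\gamma\eta_k)x+\eta_kp\big).
\end{gather*}
A step of SGDm from $(p,x)$ adds the further term $(\eta_k\Lambda_k(x),0)$, where
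\[
\Lambda_k(x)=\nabla f(x)-\frac1N\sum_{i=1}^N\nabla F(x,\xi_k^i),\qquad\E\Lambda_k(x)=0,\qquad\E|\Lambda_k(x)|^2\le\sigma^2.
\]

Gronwall's inequality gives the following bounds within a block, for processes started from $z$ at any index:
\begin{equation}\label{loc}
\|w(z_k)\|_{L^4}+\|w(Z_t)\|_{L^4}+Q_{j,k}w(z)\le Cw(z),\qquad\|\partial z_k/\partial z\|\le C.
\end{equation}
For $Q_{j,k}$ we use that the accumulated gradient noise is a martingale with second moment at most $\sigma^2\sum_i\eta_i^2\le2$.

Define
\[
\Pi_{i,k}=\prod_{l=i+1}^k(1-\gamma\eta_l),\qquad q_{i,k}=\frac{1-\Pi_{i,k}}{\gamma},\qquad q(t)=\frac{1-\rme^{-\gamma t}}{\gamma}.
\]
With $\Delta p_i=p_i-p_{i-1}$, induction on $k$ gives
\begin{equation}\label{xk}
x_k=\Pi_{j,k}x_j+q_{j,k}p_j+\sum_{i=j+1}^kq_{i,k}\Delta p_i=x_0+q_{0,k}m_0+\sum_{i=1}^kq_{i,k}\Delta p_i.
\end{equation}
Since $q_{k,k}=0$, the position $x_k$ depends on $\Delta p_1,\dots,\Delta p_{k-1}$ only. We have $q_{i-1,k}-q_{i,k}=\eta_i\Pi_{i,k}$ and $\rme^{-4\gamma}\le\Pi_{i,k}\le1$. Also $|\rme^{-s}-1+s|\le s^2/2$ for $s\ge0$. Hence
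\begin{equation}\label{q}
\begin{gathered}
0\le q_{i,k}\le t_k-t_i,\qquad q_{i-1,k}-q_{i,k}\ge c\eta,\\
|q_{i,k}-q(t_k-t_i)|\le C\eta(t_k-t_i).
\end{gathered}
\end{equation}

\medskip\noindent\emph{Reduction to smooth $f$.}
Let $f_\epsilon$ be the convolution of $f$ with a smooth, even probability density supported in the ball of radius $\epsilon\le1$. It satisfies Assumption \ref{A1} with the same $L,a,b$, and with $A+L$ and $B+L$ in place of $A$ and $B$. Its derivatives of order at least two are bounded. Moreover $|\nabla f_\epsilon-\nabla f|\le L\epsilon$ and $|f_\epsilon-f|\le L\epsilon^2$.

Replace $f$ by $f_\epsilon$ and keep the fields $\Lambda_k$ unchanged. As $\epsilon\to0$, the one-step kernels of both chains converge in total variation, uniformly in the starting point. So do the laws of the diffusion, by Girsanov's theorem, and so does $\pi$. Our proofs use only that the $\Lambda_k$ are measurable, centered, of variance at most $\sigma^2$, and independent of each other and of $W$. In proving Lemmas \ref{L:lip} and \ref{L:reg}--\ref{L:noise} we may therefore assume that $f$ is smooth with bounded derivatives of order at least two, as long as only $L$ enters the constants. We assume this in the rest of this appendix.

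\begin{lemma}\label{A:control}
Let $1\le j<k\le n$ and $\tau=t_k-t_{j-1}$. Let $q_j,\dots,q_k\in[0,\tau]$ satisfy $q_{i-1}-q_i\ge c\eta$. For all $u_1,u_2\in\R$ there are reals $\psi_j,\dots,\psi_k$ with
\[
\sum_{i=j}^k\eta_i\psi_i=u_1,\qquad\sum_{i=j}^k\eta_iq_i\psi_i=u_2,\qquad|\psi_i|\le C\Big(\frac{|u_1|}{\tau}+\frac{|u_2|}{\tau^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\bar q=\tau^{-1}\sum_i\eta_iq_i$ and $r=k-j+1\ge2$. Since $r\eta\ge\tau/K$,
\[
s:=\sum_i\eta_i(q_i-\bar q)^2=\frac1{2\tau}\sum_{i,l}\eta_i\eta_l(q_i-q_l)^2\ge\frac{c\eta^4r^2(r^2-1)}{\tau}\ge c\tau^3.
\]
Take $\psi_i=u_1/\tau+(u_2-u_1\bar q)(q_i-\bar q)/s$.
\end{proof}

We regard functionals of the exact-gradient chain as functions of $(\Delta p_1,\dots,\Delta p_n)\in\R^{nd}$. Fix reals $\psi_1,\dots,\psi_n$. For $v\in\R^d$ let $D_v$ be the derivative in the direction $(\eta_i\psi_iv)_{i\le n}$. For an $\R^d$-valued functional $\Phi$ put $\Div\Phi=\sum_{l=1}^dD_{\mathbf e_l}\Phi^{(l)}$, where $(\mathbf e_l)$ is the standard basis. Define
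\[
G_i=\psi_iI_d+\Big(\sum_{l<i}\eta_lq_{l,i-1}\psi_l\Big)\nabla^2f(x_{i-1}),\qquad S_k=\sum_{i\le k}G_i\Delta W_i.
\]
The matrices $G_i$ are symmetric and predictable, and $\|G_i\|\le C\max_{l\le i}|\psi_l|$.

\begin{lemma}\label{A:ibp}
We have $\beta D_v\Delta W_i=\eta_iG_iv$. Suppose that $\Phi$ is measurable and continuously differentiable along the directions above, and that $\Phi$ and these derivatives have polynomial growth. Then
\[
\E\Div\Phi=\beta^{-1}\E\ip{\Phi,S_n}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\beta\Delta W_i=\Delta p_i+\eta_i\nabla f(x_{i-1})$ and \eqref{xk}. The map $(\Delta p_i)\mapsto(\beta\Delta W_i)$ is bi-Lipschitz and triangular with unit Jacobian. So $(\Delta p_i)$ has a density proportional to $\exp\{-\sum_i|\Delta W_i|^2/(2\eta_i)\}$, with Gaussian decay. By the first claim, $D_v$ of the logarithm of this density is $-\beta^{-1}\ip{v,S_n}$. Integrate $D_{\mathbf e_l}\Phi^{(l)}$ by parts along lines, and sum over $l$.
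\end{proof}

\begin{lemma}\label{A:forward}
Let $H:\R^{2d}\to\R^d$ be bounded, measurable, and continuously differentiable in $p$ with bounded derivative. For $2\le k\le n$,
\[
|\E\dv_pH(z_k)|\le C\sqrt{d/t_k}\,\|H\|_\infty.
\]
\end{lemma}

\begin{proof}
Work on the block $(0,k]$. Apply Lemma \ref{A:control} with $j=1$, $q_i=q_{i,k}$ and $(u_1,u_2)=(1,0)$. Then $D_vp_k=v$, $D_vx_k=0$ and $\|G_i\|\le C/t_k$. Thus $\Div H(z_k)=\dv_pH(z_k)$, with no regularity needed in $x$. Lemma \ref{A:ibp} and $\E|S_k|^2\le Cd/t_k$ give the claim.
\end{proof}

For $1\le j\le k\le n$ define
\[
U_{j,k}h(z)=\E\,R_{j,k}h\big(z+(\beta\Delta W_j,0)\big),
\]
where $R_{k,k}$ is the identity. Then, for $z=(p,x)$,
\begin{equation}\label{RU}
\begin{aligned}
R_{j-1,k}h(z)&=U_{j,k}h(\Psi_jz),\\
Q_{j-1,j}R_{j,k}h(z)&=\E\,U_{j,k}h\big(\Psi_jz+(\eta_j\Lambda_j(x),0)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{A:der}
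Let $h\in\mathcal C_b^\infty$, $\rho\in\{1,w\}$ and $\tau=t_k-t_{j-1}$. Then
\begin{align}
\|\nabla_pU_{j,k}h\|_\rho&\le C\min\{\tau^{-1/2}\|h\|_\rho,\ \|\nabla h\|_\rho\},\label{d1}\\
\|\nabla_p^2U_{j,k}h\|_\rho&\le C\min\{\tau^{-1}\|h\|_\rho,\ \tau^{-1/2}\|\nabla h\|_\rho\}.\label{d2}
\end{align}
If $k>j$, then also
\begin{equation}\label{d3}
\|\nabla_xU_{j,k}h\|_\rho\le C\tau^{-3/2}\|h\|_\rho,\qquad\|\nabla_p\nabla_xU_{j,k}h\|_\rho\le C\tau^{-2}\|h\|_\rho.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{loc}, $\|R_{j,k}h\|_\rho\le C\|h\|_\rho$ and $\|\nabla R_{j,k}h\|_\rho\le C\|\nabla h\|_\rho$, and the same holds for $U_{j,k}$. Differentiate the Gaussian density of $\Delta W_j$ along unit vectors and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{crude}
\begin{aligned}
\|\nabla_pU_{j,k}h\|_\rho&\le C\eta^{-1/2}\|h\|_\rho,\\
\|\nabla_p^2U_{j,k}h\|_\rho&\le C\min\{\eta^{-1}\|h\|_\rho,\ \eta^{-1/2}\|\nabla h\|_\rho\}.
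\end{aligned}
\end{equation}
The case $k=j$ follows.

Let $k>j$. Then $U_{j,k}h(z)=\E h(z_k)$ for the exact-gradient chain with $z_j=z+(\beta\Delta W_j,0)$. Fix a unit vector $v\in\R^d$ and let $(u_1,u_2)$ be $(1,0)$ or $(0,1)$. Write $\partial$ for the derivative in $z$ along $(u_1v,u_2v)$, and put $\Gamma=u_1/\tau+u_2/\tau^2$. By Lemma \ref{A:control} and \eqref{q} there are $\psi_j,\dots,\psi_k$ with $|\psi_i|\le C\Gamma$ such that the deterministic numbers
\[
\alpha_i=u_1-\sum_{l=j}^i\eta_l\psi_l,\qquad\chi_i=\Pi_{j,i}u_2+q_{j,i}u_1-\sum_{l=j}^i\eta_lq_{l,i}\psi_l
\]
satisfy $\alpha_k=\chi_k=0$. Note that $|\chi_i|\le C\tau^2\Gamma$. Put $\tilde G_j=\psi_jI_d$, and $\tilde G_i=\psi_iI_d-\chi_{i-1}\nabla^2f(x_{i-1})$ for $i>j$. Then $\|\tilde G_i\|\le C\Gamma$.

Move $z$ with velocity $(u_1v,u_2v)$, and each $\Delta W_i$ with velocity $-\beta^{-1}\eta_i\tilde G_iv$. In the linearized recursion the terms containing $\nabla^2f$ cancel. By induction and \eqref{xk}, $z_i$ moves with velocity $(\alpha_iv,\chi_iv)$. In particular $z_k$ does not move, so
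\begin{equation}\label{bismut}
\begin{aligned}
\partial U_{j,k}h(z)&=\beta^{-1}\sum_{i=j}^k\eta_i\,\E\ip{\tilde G_iv,\nabla_{\Delta W_i}[h(z_k)]}\\
&=\beta^{-1}\E\Big[h(z_k)\sum_{i=j}^k\ip{\tilde G_iv,\Delta W_i}\Big].
\end{aligned}
\end{equation}
The second line is Gaussian integration by parts; it holds because $\tilde G_i$ does not depend on $\Delta W_i$. The last sum is a martingale with $L^2$ norm at most $C\Gamma\sqrt\tau$. With \eqref{loc}, this proves \eqref{d1} and the first bound in \eqref{d3}.

For the second derivatives, condition the $i$-th term in the first line of \eqref{bismut} on $z_{i-1}$. We obtain
\[
\partial U_{j,k}h=\eta_j\psi_j\ip{v,\nabla_pU_{j,k}h}+\sum_{i=j+1}^k\eta_i\,U_{j,i-1}\varphi_i,
\]
where $\varphi_i\in\mathcal C_b^\infty$ is given by
\[
\varphi_i(p,x)=\big\langle\psi_iv-\chi_{i-1}\nabla^2f(x)v,\ (\nabla_pU_{i,k}h)(\Psi_i(p,x))\big\rangle.
\]
Differentiate this identity in $p$. We estimate $\nabla_pU_{j,i-1}\varphi_i$ by the first bound in \eqref{d1}, which involves no derivative of $\varphi_i$. Then
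\[
\|\nabla_p\partial U_{j,k}h\|_\rho\le C\Gamma\eta\,\|\nabla_p^2U_{j,k}h\|_\rho
+C\Gamma\sum_{i=j+1}^k\frac{\eta\,\|\nabla_pU_{i,k}h\|_\rho}{\sqrt{(i-j)\eta}}.
\]
Use \eqref{crude} in the first term and \eqref{d1} in the sum. We have
\[
\sum_{i=j+1}^k\frac1{\sqrt{(i-j)(k-i+1)}}\le C,\qquad\sum_{i=j+1}^k\sqrt{\frac{\eta}{i-j}}\le C\sqrt\tau.
\]
Hence $\|\nabla_p\partial U_{j,k}h\|_\rho\le C\Gamma\min\{\|h\|_\rho,\sqrt\tau\|\nabla h\|_\rho\}$. The two choices of $(u_1,u_2)$ give \eqref{d2} and the second bound in \eqref{d3}.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:B}

\subsection{Proofs of Lemmas for Moments Estimates}
Assumption \ref{A1} implies
\begin{equation}\label{diss}
0\le f(x)\le L|x|^2+C,\qquad\ip{x,\nabla f(x)}\ge\tfrac a2|x|^2-C.
\end{equation}

\begin{proof}[Proof of Lemma \ref{L:mom}]
We use the Lyapunov function of \cite{EGZ,GWXY}. With $\lambda=\min\{1/4,a/(4L+\gamma^2)\}$, let
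\[
\mathcal V(m,x)=f(x)+\tfrac14\big(|m+\gamma x|^2+|m|^2-\lambda\gamma^2|x|^2\big).
\]
Its gradient is $C$-Lipschitz, and
\begin{equation}\label{Vcomp}
c|y|^2\le\mathcal V(y)\le C(1+|y|^2).
\end{equation}
Let $\mathbf b(y)=(-\gamma m-\nabla f(x),m)$. By \eqref{diss} and the choice of $\lambda$,
\[
\ip{\nabla\mathcal V,\mathbf b}=-\tfrac\gamma2|m|^2-\tfrac{\lambda\gamma^2}2\ip{x,m}-\tfrac\gamma2\ip{x,\nabla f(x)}\le-\lambda\gamma\mathcal V+C.
\]
Taylor's formula gives
\[
Q_{k-1,k}\mathcal V\le\mathcal V+\eta_k\ip{\nabla\mathcal V,\mathbf b}+C\big(\eta_k^2|\mathbf b|^2+\eta_k^2\sigma^2+\eta_k\beta^2d\big).
\]
Now $|\mathbf b|^2\le C(\mathcal V+1)$ and $\eta_k\sigma^2\le1$. So for $c_0$ small enough, $Q_{k-1,k}\mathcal V\le(1-\lambda\gamma\eta_k/2)\mathcal V+C\eta_kd$. By induction $\mu_n(\mathcal V)\le\mathcal V(y_0)+Cd$, and \eqref{Vcomp} concludes.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:gibbs}]
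We adapt the Pr\'ekopa--Leindler proof of concentration; see \cite{BL}. Put $b'=\sqrt{b(a+L)}$ and $r=|x-x'|$. The two inequalities in Assumption \ref{A1} give
\begin{equation}\label{profile}
\begin{aligned}
\ip{\nabla f(x)-\nabla f(x'),x-x'}&\ge ar^2-\min\{b,(a+L)r^2\}\\
&\ge ar^2-r\min\{b',(a+L)r\}.
\end{aligned}
\end{equation}
Hence, for $u,v\in\R^d$,
\begin{align*}
\frac{f(u+v)+f(u-v)}2-f(u)&=\frac12\int_0^1\ip{\nabla f(u+sv)-\nabla f(u-sv),v}\dd s\\
&\ge\frac a2|v|^2-\frac{b'}2|v|\ge\frac a4|v|^2-C.
\end{align*}
Let $E,E'\subset\R^d$ be Borel sets at distance at least $r$. The Pr\'ekopa--Leindler inequality for $\mathbf 1_E\rme^{-f/\vartheta}$ and $\mathbf 1_{E'}\rme^{-f/\vartheta}$ gives $\pi(x\in E)\,\pi(x\in E')\le C\rme^{-cr^2}$. If $r_0$ is a median of $|x|$, it follows that $\pi\big(\big||x|-r_0\big|\ge r\big)\le C\rme^{-cr^2}$.

Integration by parts gives $\pi(\ip{x,\nabla f})=\vartheta d$. By \eqref{diss}, $\pi(|x|^2)\le Cd$, so $r_0\le C\sqrt d$. Since $m\sim\mathcal N(0,\vartheta I_d)$ under $\pi$, both claims follow.
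\end{proof}

\subsection{Proofs of Auxiliary Lemmas for $1$-Wasserstein Distance}
From here on we use the notation of Appendix \ref{app:A}, and $z$ is the starting point of the block.

\begin{proof}[Proof of Lemma \ref{L:strong}]
Define $\hat z_t=(\hat p_t,\hat x_t)$ by $\hat z_0=z$ and, for $t\in(t_{i-1},t_i]$,
\[
\dd\hat p_t=-\nabla f(x_{i-1})\dd t+\beta\dd W_t,\qquad\dd\hat x_t=(\hat p_t-\gamma\hat x_t)\dd t.
\]
Then $\hat p_{t_k}=p_k$ and $\hat x_t=x_0+q(t)m_0+\int_0^tq(t-s)\dd\hat p_s$. By \eqref{xk},
\begin{equation}\label{diff}
\hat x_{t_k}-x_k=\big(q(t_k)-q_{0,k}\big)m_0+\sum_{i=1}^k\int_{t_{i-1}}^{t_i}\big(q(t_k-s)-q_{i,k}\big)\dd\hat p_s.
\end{equation}
The coefficients are deterministic, and by \eqref{q} they are at most $C\eta$ in modulus. So \eqref{loc} gives $\|\hat x_{t_k}-x_k\|_{L^4}\le C\eta w(z)$. The derivative of $\hat x_t$ has $L^4$ norm at most $Cw(z)$. Consequently
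\begin{equation}\label{err}
\mathbf r_t:=\nabla f(\hat x_t)-\nabla f(x_{i-1})\quad\text{satisfies}\quad\|\mathbf r_t\|_{L^4}\le C\eta w(z),\qquad t\in(t_{i-1},t_i].
\end{equation}
The process $\hat z$ solves \eqref{sdep} with the extra drift $\mathbf r_t$ in the first equation. By Gronwall's inequality, $|\hat z_T-Z_T|\le C\int_0^T|\mathbf r_t|\dd t$. Since $\hat z_T-z_n=(0,\hat x_T-x_n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:lip}]
By mollification we may take $g\in\mathcal C_b^\infty$ with $\|\nabla g\|_\rho\le1$. As $\rho$ is convex, $|g(z_n)-g(Z_T)|\le(\rho(z_n)+\rho(Z_T))|z_n-Z_T|$. Lemma \ref{L:strong} and \eqref{loc} give
\[
|R_{0,n}g(z)-P_Tg(z)|\le C\rho(z)w(z)\eta.
\]
It remains to estimate
\begin{equation}\label{tele}
Q_{0,n}g-R_{0,n}g=\sum_{j=1}^nQ_{0,j-1}\phi_j,\qquad\phi_j=(Q_{j-1,j}-R_{j-1,j})R_{j,n}g.
\end{equation}
Put $u=U_{j,n}g$. For all $z'\in\R^{2d}$ and $v\in\R^d$ we claim that
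\[
\big|u(z'+(v,0))-u(z')-\ip{\nabla_pu(z'),v}\big|\le C\tau_j^{-1/2}\rho(z')|v|^2.
\]
If $\rho=1$ or $|v|\le w(z')$, this follows from \eqref{d2}. Otherwise \eqref{d1} bounds the left side by $C|v|(w(z')+|v|)\le C|v|^2$, which suffices.

Take $v=\eta_j\Lambda_j(x)$ and use \eqref{RU}. The linear term has mean zero, so $\|\phi_j\|_\rho\le C\sigma^2\eta^2\tau_j^{-1/2}$. By \eqref{loc} and $\sum_j\eta\tau_j^{-1/2}\le C$, the sum in \eqref{tele} is at most $C\sigma^2\eta\rho(z)$ in modulus.
\end{proof}

\subsection{Proofs of Auxiliary Lemmas for Total Variation Distance}

\begin{proof}[Proof of Lemma \ref{L:reg}]
Let $h\in\mathcal C_b^\infty$, and consider the exact-gradient chain with $n$ steps of size $1/n$, for large $n$. By \eqref{RU}, \eqref{d1} and \eqref{d3} with $\tau=1$,
\[
|R_{0,n}h(z)-R_{0,n}h(z')|\le C\|h\|_\rho\max\{\rho(z),\rho(z')\}\,|z-z'|.
\]
By Lemma \ref{L:strong}, $R_{0,n}h\to P_1h$ pointwise, so $P_1h$ satisfies the same inequality. It extends to bounded continuous $h$ by mollification.
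\end{proof}

\begin{proof}[Proof of Lemma \ref{L:mix}]
We combine two known results.

The first is \cite[Theorem 5.7]{CLP}. Suppose that $V$ is smooth and that, for some $\alpha_1,\alpha_2>0$ and all $x,x'$,
\[
\ip{\nabla V(x)-\nabla V(x'),x-x'}\ge\alpha_1r^2-2\alpha_2r\tanh(\alpha_2r/2),\qquad r=|x-x'|.
\]
Then the probability measure proportional to $\rme^{-V}$ satisfies a logarithmic Sobolev inequality whose constant depends only on $\alpha_1,\alpha_2$. By \eqref{profile} and $\tanh s\ge\frac12\min\{1,s\}$, this applies to $V=f/\vartheta$ with $\alpha_1=a/\vartheta$ and $\alpha_2\le C$. By tensorization, $\pi$ satisfies such an inequality with a constant $C$.

The second is entropic hypocoercivity with regularization, from \cite{Mon,GW}, in the form given in \cite[Theorem 14 and Proposition 15]{GM}. Suppose that $f$ is smooth with bounded derivatives of order at least two, that $\|\nabla^2f\|\le L$, and that $\pi$ satisfies a logarithmic Sobolev inequality. Then the relative entropy and the $2$-Wasserstein distance satisfy
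\[
\mathrm{Ent}(\nu P_t\,|\,\pi)\le C\rme^{-2\kappa t}\,d_{\mathcal W_2}(\nu,\pi)^2,\qquad t\ge1,\quad\nu\ll\pi.
\]
Here $C$ and $\kappa$ depend only on $L,\gamma,\beta$ and the logarithmic Sobolev constant.

Let $\nu$ be uniform on a ball around $y$, apply Pinsker's inequality, and let the radius tend to zero. Since $d_{\mathcal W_2}(\delta_y,\pi)\le Cw(y)$ by Lemma \ref{L:gibbs}, the claim follows for $t\ge1$. For $t<1$ it is trivial.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:disc}]
If $n=1$, then $\eta/T=1$ and there is nothing to prove. Let $n\ge2$, and let $\hat z$ be as in the proof of Lemma \ref{L:strong}.

\emph{Step 1: Girsanov's theorem.} The first components of $\hat z$ and $Z$ both solve equations with noise $\beta\dd W$, and their drifts are non-anticipating path functionals of linear growth. Along $\hat p$ the two drifts differ by $\mathbf r_t$. The relative entropy of the first path law with respect to the second is therefore $(2\beta^2)^{-1}\E\int_0^T|\mathbf r_t|^2\dd t$. In both processes the second component is the same functional of the first. Pinsker's inequality and \eqref{err} give
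\[
\TV\big(\mathcal L(\hat z_T),\mathcal L(Z_T)\big)\le C\eta w(z).
\]
It remains to compare $\hat z_T=(p_n,\hat x_T)$ with $z_n=(p_n,x_n)$.

\emph{Step 2: interpolation.} For $r\in[0,1]$ put $z^r=(p_n,x^r)$, where $x^r=(1-r)x_n+r\hat x_T$. Let $h\in\mathcal C_b^\infty$ with $\|h\|_\infty\le1$. It suffices to show, for each $r$, that
\begin{equation}\label{goal}
\big|\E\ip{\nabla_xh(z^r),\hat x_T-x_n}\big|\le Cw(z)\eta/T,
\end{equation}
because the expectation is the derivative of $\E h(z^r)$ in $r$.

Let $q_i^0=q_{i,n}$, and let $q_i^1$ be the average of $q(T-s)$ over $s\in(t_{i-1},t_i]$. Put $q_i^r=(1-r)q_i^0+rq_i^1$ and $\delta_i=q_i^1-q_i^0$. By \eqref{q}, and since $\rme^{-2\gamma}\le q'\le1$ on $[0,2]$,
\begin{equation}\label{qr}
0\le q_i^r\le\tau_i,\qquad q_{i-1}^r-q_i^r\ge c\eta,\qquad|\delta_i|\le C\eta.
\end{equation}
The Gaussian vector
\[
\Xi=\sum_{i=1}^n\int_{t_{i-1}}^{t_i}\big(q(T-s)-q_i^1\big)\dd W_s
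\]
is uncorrelated with all the $\Delta W_i$, hence independent of them. It satisfies $\E|\Xi|^2\le Cd\eta^2T$. We condition on $\Xi$ whenever we use Lemma \ref{A:ibp}. Up to a deterministic vector, $x^r$ equals $r\beta\Xi+\sum_iq_i^r\Delta p_i$.

By \eqref{diff},
\[
\hat x_T-x_n=\big(q(T)-q_{0,n}\big)m_0+\beta\Xi+\sum_{i=1}^n\delta_i\big(\beta\Delta W_i-\eta_i\nabla f(x_{i-1})\big).
\]
Put $\varsigma_j=\sum_{i>j}\delta_i\eta_i$, so that $|\varsigma_j|\le C\eta(T-t_j)$. Summation by parts gives
\begin{equation}\label{split}
\hat x_T-x_n=V_0+\sum_{j=1}^{n-1}V_j+\beta J_n,\qquad J_k=\sum_{i\le k}\delta_i\Delta W_i,
\end{equation}
where
\begin{align*}
V_0&=\big(q(T)-q_{0,n}\big)m_0+\beta\Xi-\varsigma_0\nabla f(x_0),\\
V_j&=-\varsigma_j\big(\nabla f(x_j)-\nabla f(x_{j-1})\big).
\end{align*}
By \eqref{q}, \eqref{loc} and $x_j-x_{j-1}=\eta_jm_{j-1}$,
\begin{equation}\label{Vj}
\E|V_0|\le C\eta\sqrt T\,w(z),\qquad\E|V_j|\le C\eta^2\tau_jw(z)\quad(j\ge1).
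\end{equation}

\emph{Step 3: the terms $V_j$.} Fix $1\le j\le n-1$. By \eqref{qr}, Lemma \ref{A:control} applies to $q_j^r,\dots,q_n^r$ with $(u_1,u_2)=(0,1)$. Put $\psi_i=0$ for $i<j$. Then $D_vz^r=(0,v)$, $G_i=0$ for $i<j$, and $\|G_i\|\le C\tau_j^{-2}$. Lemma \ref{A:ibp} with $\Phi=h(z^r)V$ gives
\begin{equation}\label{ibpV}
\E\ip{\nabla_xh(z^r),V}=\E\big[h(z^r)\big(\beta^{-1}\ip{V,S_n}-\Div V\big)\big].
\end{equation}
Suppose that $V$ depends only on $\Xi,\Delta p_1,\dots,\Delta p_{j-1}$. Then $\Div V=0$. Given these variables, $\ip{V,S_n}$ has second moment at most $C\tau_j^{-3}|V|^2$. So \eqref{ibpV} is at most $C\tau_j^{-3/2}\E|V|$ in modulus.

This applies to $V_j$, since $x_j$ does not depend on $\Delta p_j$. It also applies to $V_0$, with $j=1$. By \eqref{Vj}, these terms contribute to \eqref{goal} at most
\[
C\eta w(z)\Big(\frac1T+\sum_{j=1}^{n-1}\eta\,\tau_j^{-1/2}\Big)\le\frac{C\eta w(z)}{T}.
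\]

\emph{Step 4: the term $\beta J_n$.} Use \eqref{ibpV} with $j=1$ and $V=\beta J_n$, so that $\|G_i\|\le CT^{-2}$. By Lemma \ref{A:ibp}, $\Div V=\sum_i\delta_i\eta_i\tr G_i$. The factor multiplying $h(z^r)$ in \eqref{ibpV} is therefore
\begin{align*}
\ip{J_n,S_n}-\sum_i\delta_i\eta_i\tr G_i
&=\sum_i\ip{J_{i-1},G_i\Delta W_i}+\sum_i\delta_i\ip{S_{i-1},\Delta W_i}\\
&\quad+\sum_i\delta_i\big(\ip{\Delta W_i,G_i\Delta W_i}-\eta_i\tr G_i\big).
\end{align*}
Each of the three sums is a sum of martingale differences. Their second moments are
\[
\sum_i\eta_i\E|G_iJ_{i-1}|^2,\qquad\sum_i\delta_i^2\eta_i\E|S_{i-1}|^2,\qquad2\sum_i\delta_i^2\eta_i^2\,\E\tr(G_i^2).
\]
We have $\E|J_i|^2\le Cd\eta^2T$, $\E|S_i|^2\le CdT^{-3}$ and $\tr(G_i^2)\le CdT^{-4}$. So each second moment is at most $Cd\eta^2/T^2$, and this term contributes at most $C\sqrt d\,\eta/T$. With \eqref{split} and Step 3, this proves \eqref{goal}.
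\end{proof}

\begin{proof}[Proof of Lemma \ref{L:noise}]
Put $\varepsilon=\sigma^2\eta$, $\tilde\mu_k=\delta_zQ_{0,k}$ and $\bar\mu_k=\delta_zR_{0,k}$. Let $h\in\mathcal C_b^\infty$ with $\|h\|_\infty\le1$, and write $u_j=U_{j,n}h$. By \eqref{tele} with $h$ in place of $g$,
\[
\tilde\mu_n(h)-\bar\mu_n(h)=\sum_{j=1}^n\tilde\mu_{j-1}(\phi_j).
\]
Write $\Lambda=\Lambda_j(x)$ and $z_s'=\Psi_j(p,x)+(s\eta_j\Lambda,0)$. By \eqref{RU}, Taylor's formula and $\E\Lambda=0$,
\[
\phi_j(p,x)=\eta_j^2\int_0^1(1-s)\,\E\ip{\Lambda,\nabla_p^2u_j(z_s')\Lambda}\dd s.
\]
We also index the terms by $i=n-j+1$, so that $\tau_j\ge i\eta$. By \eqref{d2},
\begin{equation}\label{phi1}
\|\phi_j\|_\infty\le C\varepsilon/i.
\end{equation}

\emph{Step 1: replacing $\tilde\mu$ by $\bar\mu$.} Since $n\le2/\eta$, summing \eqref{phi1} gives $\TV(\tilde\mu_n,\bar\mu_n)\le C\varepsilon\log(1/\eta)$. The same argument on the block $(0,k]$ gives this bound for every $k\le n$. Using \eqref{phi1} once more, and then Assumption \ref{A3}(ii),
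\[
\sum_{j=1}^n|\tilde\mu_{j-1}(\phi_j)-\bar\mu_{j-1}(\phi_j)|\le C\varepsilon^2\log^2\eta\le C\varepsilon.
\]
It remains to show that $\sum_j|\bar\mu_{j-1}(\phi_j)|\le C\varepsilon\log(2d)$.

\emph{Step 2: the terms with $i=1$ or $i>n/(2d)$.} By \eqref{phi1}, their sum is at most $C\varepsilon(2+\log(2d))$.

\emph{Step 3: the terms with $2\le i\le n/(2d)$.} Here $j<n$ and $j-1=n-i\ge n/2\ge2$. Define
\[
H_j(p,x)=\eta_j^2\int_0^1(1-s)\,\E\big[\ip{\Lambda,\nabla_pu_j(z_s')}\,\Lambda\big]\dd s.
\]
This field is measurable, and it is continuously differentiable in $p$ with bounded derivative. By \eqref{d1}, $\|H_j\|_\infty\le C\varepsilon\sqrt{\eta/i}$.

The vector $\Lambda$ does not depend on $p$, and the derivative of $z_s'$ in $p$ along $v$ is $(v,\eta_jv)$. Hence
\[
\dv_pH_j=\phi_j+\eta_j^3\int_0^1(1-s)\,\E\ip{\Lambda,\nabla_p\nabla_xu_j(z_s')\Lambda}\dd s.
\]
By \eqref{d3}, the last term is at most $C\varepsilon/i^2$ in modulus. Apply Lemma \ref{A:forward} with $k=j-1$, noting that $t_{j-1}\ge n\eta/2$. We get
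\[
|\bar\mu_{j-1}(\phi_j)|\le C\varepsilon\Big(\sqrt{\frac{d}{ni}}+\frac1{i^2}\Big).
\]
The sum of these bounds over $i\le n/(2d)$ is at most $C\varepsilon$. Together with Steps 1 and 2, this proves the lemma.
\end{proof}

\end{document}
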